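\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}

\title{Universal approximation property of neural ODEs:\\ a proof by telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the universal approximation theorem of De Marinis, Murari, Celledoni, Guglielmi, Owren and Tudisco for the neural ordinary differential equation $\dot u=\sigma(Au+b)$ with affine input and output layers. A telescoping sum shows that shallow networks with activation $g$ approximate the product of a coordinate with any shallow network with activation $g(\cdot+h)-g$. Induction on the degree then produces every polynomial, and a conserved quantity turns every shallow network into a neural ODE. The only approximation result we quote is the Weierstrass theorem, and the activation function is never mollified or differentiated. The proof covers every Lipschitz activation function that is not affine; for affine ones the statement is false. We also deduce universality under a constraint on either the Lipschitz constant of the flow map or the norms of the outer weights.
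\end{abstract}

\section{Introduction}
A neural ordinary differential equation (neural ODE) \cite{chen,haber} processes its input by transporting it along a trainable vector field. In the one-layer, weight-tied case, the equation reads
\begin{equation}\label{eq:node}
    \dot u(t)=\sigma(Au(t)+b),\quad t\in[0,1],
\end{equation}
with $A\in\R^{d\times d}$, $b\in\R^d$, and a function $\sigma:\R\to\R$ acting on each entry. Its flow map $\phi:u(0)\mapsto u(1)$ sends $\R^d$ to itself. Placing $\phi$ between affine maps $\ell_1:\R^m\to\R^d$ and $\ell_2:\R^d\to\R^n$ gives the network
\begin{equation}\label{eq:net}
    \varphi=\ell_2\circ\phi\circ\ell_1.
\end{equation}

The main theorem of De Marinis et al.\ \cite[Theorem 2.1]{source} asserts that these networks, with $d$ arbitrary, are dense in $\cC(\R^m,\R^n)$. Their proof takes $A=I$, so that $\phi$ acts entrywise, and then appeals to two external results: the classification of scalar polynomial flows by Bass and Meisters \cite{bass}, and the density theorem for non-polynomial activation functions by Leshno, Lin, Pinkus and Schocken \cite{leshno}. All the approximation takes place inside the second result. In this paper we prove the theorem without either of them.

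\subsection{Our contribution}
Write $g_h(y)=g(y+h)-g(y)$. The proof consists of three observations.
\begin{enumerate}
    \item If $g$ is Lipschitz, an explicit shallow network with activation $g$ approximates the product $z\,g_h(y)$. The reason is that a finite sum telescopes.
    \item If $g$ is Lipschitz and not affine, the same is true of some $g_h$. The first step can therefore be repeated indefinitely, and each repetition raises by one the degree of the polynomials that can be approximated.
    \item The system $\dot p=\dot q=\sigma(p-q)$ conserves $p-q$, so its flow map evaluates $\sigma$ exactly.
\end{enumerate}
This yields the theorem for Lipschitz $\sigma$, the widest class claimed in \cite[Remark 2.2]{source}. It also supplies the hypothesis that $\sigma$ is not affine, which is necessary and is left implicit in \cite{source}.

\subsection{Existing literature on proofs of universal approximation}
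In 1989, Cybenko \cite{cybenko} treated shallow networks with continuous sigmoidal activation functions, and in 1991 Hornik \cite{hornik} treated continuous, bounded, non-constant ones. Both use the Hahn--Banach theorem, the Riesz representation theorem and Fourier transforms of measures. In 1993, Leshno et al.\ \cite{leshno} reached all continuous non-polynomial activation functions; see also \cite{petersen,pinkus}. They reduce to one variable by the density of ridge functions, mollify the activation function, and obtain monomials by differentiating with respect to the inner weight. A Baire category argument provides a mollification that is not a polynomial.

More elementary arguments are known in other settings. Park and Wojtowytsch \cite{park}, in 2022, work with analytic activation functions. Monico \cite{monico}, in 2024, uses three hidden layers and a sigmoidal activation function. Ismailov \cite{ismailov}, in 2026, allows any continuous non-affine activation function, but uses mollification and arbitrary depth.

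Our Lemma \ref{lem:dense} is, as a statement, a special case of the theorem of \cite{leshno}. The idea of reaching polynomials by averaging translates and perturbing an inner weight also comes from there, and taking differences to make an activation function bounded is a familiar device (compare \cite{mhaskar}). What we have not seen elsewhere is the telescoping estimate, combined with an induction that changes the activation function at each degree. For comparison, one can prune the argument of \cite{leshno} in the Lipschitz case, dropping the reduction to one variable and the category argument. One must then still construct smooth mollifications, show that one of them is not a polynomial, place it in the closed span of the neurons, and do the same for its derivatives of every order with respect to the weights. Here the one inequality \eqref{eq:product} replaces this analysis.

For neural ODEs, the idea of freezing the input while auxiliary coordinates move at constant velocity appears in Zhang et al.\ \cite[Theorem 7]{zhang}; see also Kuehn and Kuntz \cite{kuehn}. These works allow general vector fields. Our third observation adapts their idea to the restricted form \eqref{eq:node}.

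\subsection{Preliminaries}
Throughout, $m,n\ge1$ are fixed and $\sigma$ is Lipschitz continuous, so that \eqref{eq:node} has a unique global solution for each initial value.

\begin{remark}
    Assumption 1.1 of \cite{source} asks that $0<\alpha\le\sigma'\le1$ almost everywhere, and is understood there to include Lipschitz continuity. These bounds on $\sigma'$ play no role in our proof of the main theorem.
\end{remark}

\begin{definition}
    Let $\Ac(\R^p,\R^q)$ be the set of affine maps $\R^p\to\R^q$, and let $\mathcal F_d$ be the set of time-1 flow maps of \eqref{eq:node} as $A\in\R^{d\times d}$ and $b\in\R^d$ vary. The networks \eqref{eq:net} form the set
    \[
        \cH=\{\ell_2\circ\phi\circ\ell_1 \ :\ d\in\N,\ \ell_1\in\Ac(\R^m,\R^d),\ \phi\in\mathcal F_d,\ \ell_2\in\Ac(\R^d,\R^n)\}.
    \]
    The ordinary shallow networks with entrywise activation $g:\R\to\R$ form the set
    \[
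        \Sigma(g)=\{x\mapsto Cg(Wx+w)\ :\ k\in\N,\ W\in\R^{k\times m},\ w\in\R^k,\ C\in\R^{n\times k}\}.
    \]
\end{definition}

\begin{definition}
    A subset of $\cC(\R^m,\R^n)$ is a universal approximator if its elements approximate every $f\in\cC(\R^m,\R^n)$ uniformly, to any accuracy, on any given compact set $K\subset\R^m$.
\end{definition}

The choice of norm on $\R^n$ is immaterial. We use the Weierstrass theorem in the following form: \emph{every continuous real function on $[0,1]^m$ is a uniform limit of polynomials.}

\subsection{Paper organisation}
Section \ref{sec:uat} contains the whole proof, followed by an example concerning the choice $A=I$. Section \ref{sec:constraints} draws two consequences for constrained networks.

\section{Universal approximation theorem}\label{sec:uat}

\begin{theorem}\label{th:main}
    Let $\sigma:\R\to\R$ be Lipschitz continuous. Then $\cH$ is a universal approximator for $\cC(\R^m,\R^n)$ if and only if $\sigma$ is not affine.
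\end{theorem}

Two lemmas precede the proof. Both use the following immediate fact: if $g$ is $L$-Lipschitz and $h>0$, then $g_h=g(\cdot+h)-g$ is $2L$-Lipschitz and $|g_h|\le Lh$.

\begin{lemma}\label{lem:product}
    Let $g:\R\to\R$ be $L$-Lipschitz, $h>0$ and $N\in\N$. Put $\delta=h/N^2$ and
    \[
        G(y)=\frac1N\sum_{i=0}^{N^2-1}g(y+i\delta).
    \]
    Then, for all $y\in\R$ and $z\in[0,1]$,
    \begin{equation}\label{eq:product}
        \bigl|G(y+Nz\delta)-G(y)-z\,g_h(y)\bigr|\le\frac{3Lh}{N}.
    \end{equation}
\end{lemma}

\begin{proof}
    By telescoping, $G(y+\delta)-G(y)=g_h(y)/N$ for every $y$. Applying this $r=\lfloor Nz\rfloor\le N$ times, we write the expression inside the absolute value as
    \[
        \bigl[G(y+Nz\delta)-G(y+r\delta)\bigr]
        +\frac1N\sum_{i=0}^{r-1}\bigl[g_h(y+i\delta)-g_h(y)\bigr]
        +\Bigl(\frac rN-z\Bigr)g_h(y).
    \]
    Since $G$ is $NL$-Lipschitz, the three terms are bounded in absolute value by $NL\delta$, $\frac1N\sum_{i<r}2Li\delta$ and $Lh/N$, respectively. Each of these is at most $Lh/N$.
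\end{proof}

\begin{lemma}\label{lem:dense}
    If $g:\R\to\R$ is Lipschitz and not affine, then $\Sigma(g)$ is a universal approximator.
\end{lemma}

\begin{proof}
    Let $V(g)$ be the closed linear span in $\cC([0,1]^m,\R)$ of the functions $g\circ\ell$ with $\ell\in\Ac(\R^m,\R)$. Taking $y=\ell(x)$ and $z=x_j$ in \eqref{eq:product} and letting $N\to\infty$, we find that $x_j\,g_h(\ell(x))$ belongs to $V(g)$. Multiplication by $x_j$ is linear and continuous, so
    \begin{equation}\label{eq:step}
        x_j\,V(g_h)\subset V(g),\qquad h>0,\quad j=1,\dots,m.
    \end{equation}

    We show by induction on the degree that each monomial lies in $V(g)$ for \emph{every} Lipschitz non-affine $g$. For degree zero, take $\ell$ equal to a constant at which $g$ does not vanish. Now suppose that the claim holds for a monomial $P$, and let $g$ be given. Some $g_h$ with $h>0$ is non-constant. Indeed, otherwise $g(y)=g(0)+(g(1)-g(0))y$ would hold on each grid $\frac1k\mathbb Z$, and hence on $\R$ by continuity. This $g_h$ is Lipschitz, and it is not affine because it is bounded and non-constant. Thus $P\in V(g_h)$, and \eqref{eq:step} gives $x_jP\in V(g)$. This completes the induction.

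    By the Weierstrass theorem, $V(g)=\cC([0,1]^m,\R)$. Given $f$ and $K$, we may assume $K\subset[0,1]^m$, since invertible affine changes of $x$ preserve $\Sigma(g)$. We approximate each of the $n$ components of $f$ by a linear combination of functions $g\circ\ell$, and list all the maps $\ell$ that occur as the entries of $Wx+w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
    Suppose that $\sigma$ is not affine. By Lemma \ref{lem:dense}, it suffices to show that $\Sigma(\sigma)\subset\cH$. Given $F(x)=C\sigma(Wx+w)$ with $w\in\R^k$, let $d=2k$, write $u=(p,q)\in\R^k\times\R^k$, and choose
    \begin{equation}\label{eq:weights}
        A=\begin{bmatrix}I&-I\\ I&-I\end{bmatrix},\qquad b=0,\qquad \ell_1(x)=(Wx+w,\,0),\qquad \ell_2(p,q)=Cq.
    \end{equation}
    Equation \eqref{eq:node} becomes $\dot p=\dot q=\sigma(p-q)$, so $p-q$ keeps its initial value $Wx+w$. Hence $q(t)=t\,\sigma(Wx+w)$, and $\ell_2\circ\phi\circ\ell_1=F$.

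    If $\sigma$ is affine, then so are all flow maps of \eqref{eq:node} and all elements of $\cH$. These cannot approximate $f(x)=(x_1^2,0,\dots,0)$ on three distinct points of the $x_1$-axis.
\end{proof}

\begin{remark}
    For the weights \eqref{eq:weights}, the explicit Euler method also conserves $p-q$ and is therefore exact. So Theorem \ref{th:main} remains true when $\phi$ is replaced by its Euler discretisation with any fixed number of steps.
\end{remark}

\subsection{Example: an affine flow map from a non-affine activation}
This example is not needed for the proof. It shows that the choice $A=I$ made in \cite{source} does not work for every non-affine $\sigma$ allowed there. The result of \cite{bass}, as quoted in \cite[Lemma 2.2]{source}, concerns flows that are polynomial at all times, whereas only time $1$ enters $\cH$. Consider the log-periodic perturbation of a linear function given by
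\[
    \sigma(u)=\frac{u}{D(\log|u|)},\qquad \sigma(0)=0,\qquad D(v)=2+\frac{\cos 4\pi v}{10}.
\]
For $u\ne0$ we have $\sigma'=1/D-D'/D^2$, where $0.47<1/D<0.53$ and $|D'|/D^2<0.35$. Thus $\sigma$ is Lipschitz and not affine, and $0.1\le\sigma'\le1$ away from the origin.

Along a non-zero solution of $\dot u=\sigma(u)$, the function $v=\log|u|$ satisfies $D(v)\dot v=1$. The positive function $D$ has integral $1$ over each interval of length $1/2$, so $v(1)=v(0)+1/2$ and $u(1)=\sqrt e\,u(0)$. For $A=I$ and any $b$, the flow map of \eqref{eq:node} is therefore $u\mapsto\sqrt e\,(u+b)-b$, and all the resulting networks are affine. The argument of \cite{source} can be repaired by allowing other multiples of $I$, as in Corollary \ref{cor:lip} below. With the weights \eqref{eq:weights} the question does not arise.

\section{Universal approximation under Lipschitz or fixed-norm constraints}\label{sec:constraints}
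Motivated by stability, De Marinis et al.\ also consider two constrained versions of the theorem \cite[Section 4]{source}. Our argument gives universality under either constraint. For the first we use their idea of treating a scalar flow map as an activation function.

\begin{corollary}\label{cor:lip}
    Let $\sigma$ be Lipschitz and not affine, with $\sigma'\ge\alpha>0$ almost everywhere. For every $\Lambda>0$, the networks in $\cH$ whose flow map is $\Lambda$-Lipschitz in the Euclidean norm form a universal approximator.
\end{corollary}

\begin{proof}
    Let $\Phi_t$ be the flow of the scalar equation $\dot s=-\sigma(s)$. Two solutions satisfy $\frac{d}{dt}(s_1-s_2)^2\le-2\alpha(s_1-s_2)^2$, so $\Phi_t$ is $e^{-\alpha t}$-Lipschitz for $t\ge0$. Fix $\tau_0>0$ with $e^{-\alpha\tau_0}\le\Lambda$. Some $\Phi_\tau$ with $\tau\ge\tau_0$ is not affine. Otherwise $\Phi_t=\Phi_{\tau_0+t}\circ\Phi_{\tau_0}^{-1}$ would be affine for all $t>0$, and so would the pointwise limit $\sigma=\lim_{t\downarrow0}(\mathrm{id}-\Phi_t)/t$.

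    For $A=-\tau I$ and $b=0$, the flow map of \eqref{eq:node} applies $g(u)=-\Phi_\tau(-\tau u)/\tau$ to each entry. This function is $\Lambda$-Lipschitz and not affine. The constrained class thus contains $\Sigma(g)$, and Lemma \ref{lem:dense} applies.
\end{proof}

For fixed norms, \cite[Theorem 4.1]{source} extends the differential equation by a linear phase at each end of the time interval. The weights \eqref{eq:weights} show that \eqref{eq:node} itself is enough.

\begin{corollary}\label{cor:norm}
    Let $\sigma$ be Lipschitz and not affine, and let $c>0$. The networks in $\cH$ for which the linear parts of $\ell_1$ and $\ell_2$ have spectral norms $c$ and $1$, respectively, form a universal approximator.
\end{corollary}

\begin{proof}
    By Lemma \ref{lem:dense} and a small perturbation of the weights, it suffices to represent $F(x)=C\sigma(Wx+w)$ with $W\ne0$ and $C\ne0$. Repeating the hidden layer $r\ge2$ times in parallel, with output matrix $[\theta_1C\ \cdots\ \theta_rC]$ and $\sum_i\theta_i=1$, leaves $F$ unchanged. The new output matrix has norm $\|\theta\|_2\|C\|_2$, and $\|\theta\|_2$ can be any number in $[r^{-1/2},\infty)$. Taking $r$ large, we may therefore assume $\|C\|_2=1$.

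    With this representation of $F$, put $R=\|W\|_2/c$. In \eqref{eq:weights}, replace $A$ by $RA$ and $\ell_1$ by $\ell_1/R$. The outer layers now have the required norms. Moreover $\dot p=\dot q=\sigma(R(p-q))=\sigma(Wx+w)$, so the network still equals $F$.
\end{proof}

\section{Conclusions}
We have derived the universal approximation theorem for one-layer, weight-tied neural ODEs from the Weierstrass theorem, using a telescoping sum, an induction on the degree and a conserved quantity. Among Lipschitz activation functions, exactly the affine ones fail. The argument is qualitative: it makes no attempt to keep the latent dimension small, and it does not address the error bounds of \cite[Section 3]{source} for networks subject to both constraints at once.

\end{document}
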